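# The Critical Attack Budget of Low-Pass Message Passing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-pass message passing defends a Graph Convolutional Network (GCN) by clipping every message to $\ell_1$ length $R$. Its robustness certificate improves as $R\to0$, where the network stops using the graph. How large an attack can it withstand while still using the graph to denoise every node? We determine this budget up to constant factors. For $N$ nodes, $k$ features and classes of internal conductance $\Phi$, the critical fraction of adversarial edges per node is**
$$\Theta\Big(\frac{\Phi}{1+\sqrt{\log N\,\log k}}\Big).$$
**Below it, a suitable threshold and depth bring every node close to its class mean on every such graph. Above it, a single instance defeats all thresholds and depths. Thus a second feature already costs a factor $\sqrt{\log N}$. For the average node, the critical budget is $\Theta(\Phi/(1+\log k))$. Linear propagation can fail at budget $O(\Phi^2)$.**

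***Keywords*—Graph Convolutional Networks, Robustness, Conductance, Clipping**

## I. INTRODUCTION

Message passing helps node classification by averaging noisy features within a class. An adversary can exploit this by inserting edges between classes. Wang et al. [1] proposed to clip each message at a threshold $R$. They bound the change in the output by $O(R\Delta)$ at fixed depth and weights, when a fraction $\Delta$ of each node's edges is modified.

A small change does not imply a correct prediction. Slowing down an ordinary GCN gives a similar certificate for bounded features. Clipping also weakens the useful edges, so more layers are needed, and each layer gives the adversary another turn. It is therefore unclear whether clipping improves the balance between denoising and attack.

In this paper, we determine that balance. The difficulty is that all features share one weight per edge, so noise in one coordinate can obstruct the averaging of the others. We control this effect with two entropy estimates, one over features and one over nodes. Their geometric mean gives the factor $\sqrt{\log N\log k}$. We then construct features that cause this much obstruction.

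Our contributions are:

- **Provable Recovery**: Theorem 1 bounds the distance of every node from its class mean. It makes no randomness assumption on the graph, the features or the attack.
- **Matching Attacks**: Theorem 2 shows that the resulting budget has the right order in $\Phi$, $N$ and $k$ simultaneously, for all $1\le k\le N$.
- **Separation**: Theorem 3 gives an attack of budget $O(\Phi^2)$ under which linear propagation misclassifies a quarter of the nodes and low-pass propagation misclassifies none.

## II. RELATED WORK

The guarantee in [1] compares clean and attacked outputs and does not address accuracy. The denoising effect of linear graph convolution has been analyzed on random graph models [2], [3].

The Euclidean form of the low-pass layer is known in distributed learning as ClippedGossip [4]. The strongest analysis we know is by Gaucher et al. [5]. It uses adaptive thresholds and requires $\Delta=O(\gamma)$, where $\gamma$ is the algebraic connectivity of the normalized honest graph. Their Remark 3.6 leaves room for other graph parameters. Since $\gamma$ can be of order $\Phi^2$, our Euclidean budget $\Phi/\sqrt{\log N}$ is larger by up to a factor $1/(\Phi\sqrt{\log N})$. Their guarantee is in mean square and needs no bound on the inputs. Ours holds at every node and assumes bounded inputs.

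Other nonlinear methods also avoid the quadratic Cheeger loss. Capacity releasing diffusion [6] approximately recovers a cluster from a seed when internal connectivity exceeds external connectivity by a squared logarithm. See also [7] for $p$-norm diffusion, [8] for robust consensus by total variation regularization, and [9] for extinction of scalar total variation flow. These works do not determine the cost of sharing one edge weight among several features.

We borrow several techniques. Bounding martingale increments by a uniformly convex potential goes back to Pisier [10]. Bounding heat kernel gradients by entropy increments appears in [11]. Our lower bounds use a propagation estimate of Lieb–Robinson type [12] and, for the average error, the expander argument of Leighton and Rao [13]. Theorem 3 is in the spirit of the examples in [14].

## III. PROBLEM DEFINITION

In this section, we fix the notation, the propagation rule and the quantity to be determined.

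### A. Preliminaries

Graphs are simple and undirected, with at most $N$ nodes. The neighborhood $\mathcal N_i$ includes $i$. We set $d_i=|\mathcal N_i|$ and $\mathrm{vol}(S)=\sum_{i\in S}d_i$. We write $\|\cdot\|$ for the $\ell_1$ norm and $|\cdot|$ for the Euclidean norm. Logarithms are natural. Input features satisfy $h_i^0\in\mathbb R^k$ and $\|h_i^0\|\le1$.

### B. Low-Pass Propagation

Let $\beta(z)=R/\max(R,\|z\|)$ and $\phi(z)=\beta(z)z$. The aggregation matrix of [1] has edge weights $\beta^l_{ij}=\beta(h^l_j-h^l_i)$ and acts by
$$h_i^{l+1}=h_i^l+\frac1{d_i}\sum_{j\in\mathcal N_i}\phi(h_j^l-h_i^l).\tag{1}$$
We study $L$ consecutive applications of (1). A node-wise encoder may precede them and a classifier may follow, but there are no trainable matrices between them.

Each update is a convex combination, so features stay in the unit ball. Each node moves by at most $R$ per layer. We may assume $R\le2$, since $R=2$ already gives the row-normalized GCN.

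### C. Adversarial Attack and Our Target

Let $0<\Phi\le1$. A graph whose nodes are partitioned into classes is a **$(\Phi,\Delta)$-graph** if:

1. For every class $C$, each $S\subset C$ with $\mathrm{vol}(S)\le\mathrm{vol}(C)/2$ has at least $\Phi\,\mathrm{vol}(S)$ edges to $C\setminus S$.
2. Each node $i$ has at most $\Delta d_i$ neighbors in other classes.

These conditions refer to the graph after the attack, and they cover the additions and deletions of [1]. Indeed, modifying a fraction $b<\Phi_0$ of each node's edges in a $(\Phi_0,\Delta_0)$-graph gives a $\big(\frac{\Phi_0-b}{1+b},\frac{\Delta_0+b}{1-b}\big)$-graph.

For $i\in C$, let $\pi_i=d_i/\mathrm{vol}(C)$. The class mean is $\mu_C=\sum_{i\in C}\pi_ih_i^0$, and the attack above moves it by at most $2b$. Define
$$\mathrm{err}_{\max}=\max_C\max_{i\in C}\|h_i^L-\mu_C\|,\qquad \mathrm{err}_{\rm avg}=\max_C\sum_{i\in C}\pi_i\|h_i^L-\mu_C\|.$$
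If $\mathrm{err}_{\max}\le\varepsilon$ and the class means are more than $2\varepsilon$ apart, the nearest-mean classifier is correct on every node.

Fix $0<\varepsilon<1/4$. The **critical budget** $\Delta_{\max}$ is the supremum of those $\Delta$ for which some pair $(R,L)$ achieves $\mathrm{err}_{\max}\le\varepsilon$ on all $(\Phi,\Delta)$-graphs and all inputs. We define $\Delta_{\rm avg}$ in the same way. Our target is to determine both.

## IV. PROVABLE RECOVERY

In this section, we first show that the edge weights cannot stay small for long. We then derive the error bounds and the required depth.

### A. Controlling the Edge Weights

Fix a class $C$, and let $\mathbb E$ denote the average over $C$ under $\pi$. Let $\mathsf S[a_{ij}]$ be the sum of $a_{ij}$ over ordered pairs of distinct adjacent nodes of $C$, divided by $\mathrm{vol}(C)$. Then $\mathsf S[f_i]\le\mathbb Ef$ for $f\ge0$. If $f$ has median $M$, applying condition 1 to its level sets gives
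$$\Phi\,\mathbb E|f-\mathbb Ef|\le2\Phi\,\mathbb E|f-M|\le\mathsf S\big[|f_i-f_j|\big].\tag{2}$$

Let $P_l$ be the stochastic matrix on $C$ with entries $\beta^l_{ij}/d_i$ on edges and the remaining mass on the diagonal. It is self-adjoint with respect to $\pi$, and
$$\|h_i^{l+1}-(P_lh^l)_i\|\le R\Delta,\qquad\|(P_lh^l)_i-h_i^l\|\le R.\tag{3}$$
In particular, $\|\mathbb Eh^l-\mu_C\|\le lR\Delta$.

**Lemma 1.** *Suppose $RL\Delta\le2$. Take $\rho_L\ge0$ with $\mathbb E\rho_L=1$, and define $\rho_l=P_l\rho_{l+1}$ and $Z_l=\mathsf S[\rho_{l+1}(i)/\beta^l_{ij}]$. Then*
$$\sum_{l=0}^{L-1}Z_l\le2L+\frac{12\log(k+1)}{R^2}.$$

*Proof:* Let $\Psi(x)=\sum_c\psi(x_c)$, where $\psi(0)=\psi'(0)=0$ and $\psi''(s)=2/(|s|+1/k)$. On the unit ball, $\Psi$ is $\Lambda$-Lipschitz and $0\le\Psi\le\Lambda$, with $\Lambda=2\log(k+1)$. It is also 1-strongly convex there, since Cauchy–Schwarz gives
$$\sum_c\psi''(x_c)z_c^2\ge\frac{2\|z\|^2}{\|x\|+1}\ge\|z\|^2.$$
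Put $y_i=(P_lh^l)_i$. Strong convexity and (3) give
$$\sum_jP_l(i,j)\Psi(h_j^l)\ge\Psi(h_i^{l+1})-\Lambda R\Delta+\frac12\sum_jP_l(i,j)\|h_j^l-y_i\|^2.$$
By (3), $\|h_j^l-y_i\|\ge(\|h_j^l-h_i^l\|-R)_+=R(1/\beta^l_{ij}-1)$. Hence
$$\beta^l_{ij}\|h_j^l-y_i\|^2\ge R^2(1/\beta^l_{ij}-2).$$
Multiplying by $\pi_i\rho_{l+1}(i)$ and summing over $i$, we obtain
$$\mathbb E[\rho_l\Psi(h^l)]-\mathbb E[\rho_{l+1}\Psi(h^{l+1})]+\Lambda R\Delta\ge\frac{R^2}2(Z_l-2).$$
The left sides sum over $l$ to at most $3\Lambda$. ■

### B. Error Bounds

**Theorem 1.** *On every $(\Phi,\Delta)$-graph, for $L\ge2$,*
$$\mathrm{err}_{\max}\le RL\Delta+R+\frac{10\sqrt{\log N}}{\Phi}\Big(\frac1{\sqrt L}+\frac{2\sqrt{\log(k+1)}}{RL}\Big),\tag{4}$$
$$\mathrm{err}_{\rm avg}\le RL\Delta+\frac1\Phi\Big(2R+\frac{12\log(k+1)}{RL}\Big).\tag{5}$$
*If $k=1$, $\Delta\le\Phi/16$ and $RL\ge8/\Phi$, then also*
$$\mathrm{err}_{\max}\le RL\Delta+\frac{32R\log(5N^4)}{\Phi}.\tag{6}$$

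*Proof:* The errors are at most 2, so we may assume $RL\Delta\le2$.

**Bound (4).** Fix $v\in C$ and take $\rho_L=\mathbf 1_v/\pi_v$ in Lemma 1. For $1\le l<L$, write
$$a=\rho_{l+1},\qquad b=\rho_l,\qquad\sigma=(a+b)/2,\qquad U_l=\mathsf S\big[|a_i-b_j|\big].$$
Self-adjointness and (3) give
$$\|h_v^L-\mathbb E[bh^l]\|\le(L-l)R\Delta,\qquad\|\mathbb E[ah^l]-\mathbb E[bh^l]\|\le R.$$
Since $2(\sigma_i-\sigma_j)=(a_i-b_j)-(a_j-b_i)$, Eq. (2) gives $\mathbb E|\sigma-1|\le U_l/\Phi$. This also bounds $\|\mathbb E[\sigma h^l]-\mathbb Eh^l\|$. Therefore, for each such $l$,
$$\|h_v^L-\mu_C\|\le RL\Delta+R+U_l/\Phi.\tag{7}$$

We now find a layer where $U_l$ is small. Let $J_l=\mathbb E[a\log a]-\mathbb E[b\log b]$. Using $b=P_la$ and $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, we have
$$J_l=\sum_{i,j}\pi_jP_l(j,i)\Big(a_i\log\frac{a_i}{b_j}-a_i+b_j\Big)\ge\mathsf S\big[\beta^l_{ij}(\sqrt{a_i}-\sqrt{b_j})^2\big].$$
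These terms telescope, so $\sum_lJ_l\le\log(1/\pi_v)\le2\log N$.

The length of an edge in feature space changes by at most $2R$ per layer. Thus $1/\beta^l_{ij}\le1/\beta^{l-1}_{ij}+2$, and Cauchy–Schwarz gives
$$U_l^2\le2J_l\,\mathsf S\big[(a_i+b_j)/\beta^l_{ij}\big]\le2J_l(Z_l+Z_{l-1}+2).$$
By Cauchy–Schwarz over the layers and Lemma 1,
$$\sum_{l=1}^{L-1}U_l\le\sqrt{2\log N}\,\sqrt{12L+48\log(k+1)/R^2}.$$
Divide by $L-1\ge L/2$ and use the smallest $U_l$ in (7).

**Bound (5).** Take $\rho_L\equiv1$. Applying (2) to each coordinate gives
$$\Phi\,\mathbb E\|h^l-\mathbb Eh^l\|\le\mathsf S\big[\|h_i^l-h_j^l\|\big]\le RZ_l.$$
By convexity and (3), $\mathbb E\|h^l-\mu_C\|$ grows by at most $R\Delta$ per layer. Hence $\mathbb E\|h^L-\mu_C\|\le RL\Delta+RZ_l/\Phi$ for every $l<L$. Lemma 1 bounds the smallest $Z_l$.

**Bound (6).** Put $\eta=\Phi/32$, $\lambda=\eta/R$ and $y_i=e^{\lambda h_i^l}$. Considering separately the edges shorter than $R$, we have
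$$\min(R,|h_i^l-h_j^l|)\,|y_i-y_j|\ge R|y_i-y_j|-R\eta(y_i+y_j).$$
Let $M$ be a median of $h^l$. Pairing the two orientations of each edge and applying (2) gives
$$\mathbb E[y\,(h^{l+1}-h^l)]\le R(\Delta+\eta)\mathbb Ey-R\Phi\,\mathbb E|y-e^{\lambda M}|.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, and $\Delta+2\eta\le\Phi/8$,
$$\frac{\mathbb Ee^{\lambda h^{l+1}}}{\mathbb Ee^{\lambda h^l}}\le1+\frac{\eta\Phi}8-\eta\Phi\Big(1-\frac{e^{\lambda M}}{\mathbb Ee^{\lambda h^l}}\Big)_+.$$
The same holds for $-h^l$ and $-M$.

Let $Q_l=\mathbb Ee^{\lambda h^l}\cdot\mathbb Ee^{-\lambda h^l}$. Then $\log Q_l$ increases by at most $\eta\Phi/4$ per layer. If $Q_l\ge4$, one of the two brackets is at least $1/2$, so $\log Q_l$ decreases by at least $\eta\Phi/4$. As $\log Q_0\le2\lambda\le L\eta\Phi/4$, the sequence falls below 4 by layer $L$ and stays below 5 afterwards. Finally,
$$Q_L\ge N^{-4}\exp\big(\lambda(\max\nolimits_Ch^L-\min\nolimits_Ch^L)\big).$$
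Together with $|\mathbb Eh^L-\mu_C|\le RL\Delta$, this gives (6). ■

The proof does not use how nodes outside $C$ evolve. They may present arbitrary values from the unit ball, chosen separately for each edge and layer.

### C. Complexity Analysis

For $1\le k\le N$, define
$$\Gamma_{\max}=1+\sqrt{\log N\log k},\qquad\Gamma_{\rm avg}=1+\log k.$$
Let $\Gamma$ be either quantity. Choose $RL=A\Gamma/(\varepsilon\Phi)$ for a large absolute constant $A$, and suppose $\Delta\le\varepsilon^2\Phi/(4A\Gamma)$. By Theorem 1, the corresponding error is at most $\varepsilon$ once $L$ is large enough.

Depth $O(\log N/(\varepsilon\Phi)^2)$ suffices for $\mathrm{err}_{\max}$, using (6) when $k=1$. For fixed $\varepsilon$, this equals the usual conductance bound for linear mixing without an attack. Depth $O(\Gamma_{\rm avg}/(\varepsilon\Phi)^2)$ suffices for $\mathrm{err}_{\rm avg}$, independently of $N$. Each layer costs $O(k)$ operations per edge.

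## V. WORST-CASE ATTACKS

In this section, we answer three questions by construction:

(1) **Obstruction:** For how long can features delay their own averaging?

(2) **Tightness:** Can another choice of $R$ and $L$ tolerate a larger budget?

(3) **Comparison:** Can linear propagation do as well?

In Sections V-A to V-D, $N$ is sufficiently large, $1\le k\le N$, and $N^{-1/3}\le\Phi\le c_0$ for a small absolute constant $c_0$.

### A. The Test Graph

Take two complete 4-ary trees of depth $D$ and join their roots. Connect the set of all leaves by a 4-regular expander. Such graphs exist in all large sizes, with edge expansion bounded below by an absolute constant [15]. Call the resulting 5-regular graph $T_D$.

The graph $T_D$ has edge expansion at least an absolute constant $c_1\in(0,1]$. To see this, consider the side $S$ of a cut that contains at most half of the leaves. If at least half of $S$ consists of leaves, the expander supplies $\Omega(|S|)$ cut edges. Otherwise the non-leaves of $S$ have at least $2|S|$ children, of which at least $|S|$ lie outside $S$.

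Let $G_D$ be the Cartesian product of $T_D$ with a clique on $d-5$ nodes, where $d=\lfloor c_1/(2\Phi)\rfloor$. Every node has $d_i=d$. Let $\mathbb E_1,\mathbb E_2$ average over the two factors. Then
$$\mathbb E|f-\mathbb Ef|\le\mathbb E|f-\mathbb E_1f|+\mathbb E|f-\mathbb E_2f|.$$
Applying (2) in each factor to an indicator $f$ shows that $G_D$ has edge expansion at least $c_1/2$. Viewed as one class, $G_D$ is therefore a $(\Phi,0)$-graph.

We use features that are constant on the cliques, so (1) becomes
$$h_i^{l+1}=h_i^l+\frac1d\sum_{j\sim i\text{ in }T_D}\phi(h_j^l-h_i^l).\tag{8}$$
Each node travels a total distance of at most
$$t:=5RL/d=\Theta(RL\Phi).$$
Unless stated otherwise, $D$ is the largest depth with $|T_D|\le\sqrt N$. Thus $D=\Theta(\log N)$ and $|G_D|\le N^{5/6}$.

### B. Obstruction with Two Features

We wind the levels of the tree around a circle. To average out, they must either unwind or pass through its center, and both take a long time.

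**Lemma 2.** *For $k\ge2$, there are features on $G_D$ with $\mathrm{err}_{\max}\ge1/4$ for all $R,L$ satisfying $t\le\sqrt D/8$.*

*Proof:* Put $\omega=D^{-1/2}$. Give each node at depth $r$ the feature $h_r=\frac12(\cos\omega r,\sin\omega r)$, with zeros in any other coordinates. Under (8), features continue to depend only on $r$. Let $e_r=h_{r+1}-h_r$, with $e_{-1}=e_D=0$. For $0\le r<D$, one layer replaces $e_r$ by
$$e_r-\frac5d\phi(e_r)+\frac4d\phi(e_{r+1})+\frac1d\phi(e_{r-1}).$$
If all $\|e_r\|\le\omega$, the norm of this vector is at most
$$\|e_r\|-\frac5d\min(R,\|e_r\|)+\frac5d\min(R,\omega)\le\omega.$$
So the initial bound $\|e_r\|\le\omega$ persists.

Interpolate linearly between layers. Each intermediate value of $h_r$ is a convex combination $\sum_jq_jh_j$ of values from the preceding layer, and
$$\Big|\sum_jq_jh_j\Big|^2\ge\sum_jq_j|h_j|^2-\sum_jq_j|h_j-h_r|^2\ge\min_j|h_j|^2-\frac{5R\omega}d.$$
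Hence $|h_r|^2\ge1/4-t\omega\ge1/8$ throughout.

We can therefore follow the polar angles $\vartheta_r$ continuously from their initial values $\omega r$. Each changes by at most $3t$. Consecutive points stay within distance $\omega<1/3$, so they are never orthogonal, and $|\vartheta_{r+1}-\vartheta_r|<\pi/2$ throughout. At layer $L$,
$$\vartheta_D-\vartheta_0\ge\sqrt D-6t\ge\sqrt D/4\ge\pi.$$
Some $r$ thus has $\vartheta_r-\vartheta_0\in[\pi/2,\pi]$, which gives $\|h_r-h_0\|\ge1/2$. One of these two points is at least $1/4$ from the class mean. ■

### C. Obstruction with Many Features

To gain the factor $\sqrt{\log k}$, we build features that differ substantially across every edge while each node stays very close to the average of its neighbors.

Assume $m=\log k\ge40$ and $0<\omega\le1/20$, and put $\delta=40\omega^2/m$. Let $u$ be the uniform probability vector and $H$ the Shannon entropy. Let $\mathcal K$ be the convex set of probability vectors with $H\ge m/2$. Write $\bar z=(1-\delta)z+\delta u$.

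**Lemma 3.** *For every $z\in\mathcal K$ and every $a$ with $\|a\|<\omega$, there is $w$ with $\bar z\pm w\in\mathcal K$ and $\|a\pm w\|=\omega$.*

*Proof:* By concavity, $H(\bar z)\ge m/2+20\omega^2$. Let $\tau$ be the total mass of those coordinates of $\bar z$ that are at most $1/20$. There are at most 20 other coordinates, so $H(\bar z)\le\log40+\tau m$. This gives $\tau\ge2/5$. We can therefore greedily form four disjoint groups of coordinates, each of mass between $1/20$ and $1/10$.

Consider vectors $w_c=s_c\bar z_c$, where $s$ is constant on each group and zero elsewhere. The two conditions $\sum_cw_c=0$ and $\sum_cw_c\log\bar z_c=0$ hold on some two-dimensional subspace $W$ of these vectors.

If $w\in W$ and $\|w\|\le\omega$, then $|s_c|\le20\omega\le1$. So $\bar z+w$ is a probability vector, and
$$H(\bar z+w)=H(\bar z)-\mathrm{KL}(\bar z+w\,\|\,\bar z)\ge H(\bar z)-\sum_cs_c^2\bar z_c\ge H(\bar z)-20\omega^2.$$
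Thus $\bar z\pm w\in\mathcal K$.

For a unit vector $\xi\in W$, let $r(\xi)$ be the unique positive solution of $\|a+r\xi\|=\omega$. The function $r(\xi)-r(-\xi)$ is continuous and odd on the unit circle of $W$, so it has a zero. There, $w=r(\xi)\xi$ satisfies $\|a\pm w\|=\omega$, and the triangle inequality gives $\|w\|\le\omega$. ■

**Lemma 4.** *There are probability vectors $p_i$ on $T_D$ such that all tree edges, including the edge between the roots, have a common length $\omega'\ge2\omega/3$. Moreover, for some $0<\kappa\le4\delta$, every non-leaf satisfies*
$$\sum_{j\sim i}(p_j-p_i)=-\kappa(p_i-u).\tag{9}$$

*Proof:* Put $\theta=1/(4(1-\delta))\le1/3$. Let $i^*$ be the parent of $i$, or the other root if $i$ is a root. We construct $p_i$ together with vectors $z_i\in\mathcal K$ so that
$$p_i=\theta p_{i^*}+(1-\theta)z_i,\qquad\|z_i-p_{i^*}\|=\omega.\tag{10}$$
Every tree edge then has length $\omega'=(1-\theta)\omega$.

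Apply Lemma 3 with $z=u$ and $a=0$. Give the two roots $z_i=u\pm\frac{1+\theta}2w$ and $p_i=u\pm\frac{1-\theta}2w$. These satisfy (10).

Suppose a non-leaf $i$ has been constructed. Then $\|z_i-p_i\|=\theta\omega$, so $a=\bar z_i-p_i$ has norm at most $\omega/3+2\delta<\omega$. Take $w$ from Lemma 3. Assign $z_j=\bar z_i+w$ to two children and $z_j=\bar z_i-w$ to the other two, and define their $p_j$ by (10).

To verify (9), take $u$ as the origin. The five neighbors of $i$ sum to
$$p_{i^*}+4\theta p_i+4(1-\delta)(1-\theta)z_i=p_{i^*}+4\theta p_i+\frac{p_i-\theta p_{i^*}}\theta=\Big(4\theta+\frac1\theta\Big)p_i.$$
Hence $\kappa=5-4\theta-1/\theta=4\delta-\delta/(1-\delta)$. ■

Equal edge lengths turn (9) into an exact solution of the nonlinear update away from the leaves. It remains to bound the influence of the leaves on the roots.

**Lemma 5.** *Let $\log k\ge40$ and $m'=\min(\log k,D)$. There are features on $G_D$ with $\mathrm{err}_{\max}\ge1/2$ for all $R,L$ satisfying $t\le\sqrt{m'D}/2000$.*

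*Proof:* Use Lemma 4 with $\omega=\frac1{20}\sqrt{m'/D}$, so that $t\le\omega D/100$. Set $h_i^0=p_i$ at non-leaves and $h_i^0=0$ at leaves. Fewer than a quarter of the nodes are non-leaves, so $\|\mu_C\|\le1/4$.

Define probability vectors $g_i^l=u+\alpha_l(p_i-u)$ at all nodes by
$$\alpha_0=1,\qquad\alpha_{l+1}=\alpha_l(1-\kappa\beta_l/d),\qquad\beta_l=R/\max(R,\alpha_l\omega').$$
By (9), $g$ obeys (8) at every non-leaf. We have
$$\alpha_l-\alpha_{l+1}\le\frac{\kappa R}{\omega'd}\le\frac{240\,\omega R}{md}.$$
Thus $1-\alpha_L\le48\omega t/m<1/2$, and $\beta_l\le3R/\omega$ for all $l\le L$.

The definition of $\beta$ gives $|\beta(x)-\beta(y)|\,\|y\|\le\beta(x)\|x-y\|$. Consequently, for all $x,y$,
$$\|\phi(x)-\phi(y)\|\le2\beta(x)\|x-y\|.$$
At non-leaves, the deviations $\zeta_i^l=\|h_i^l-g_i^l\|$ therefore satisfy
$$\zeta_i^{l+1}\le\zeta_i^l+\frac{6R}{\omega d}\sum_{j\sim i}(\zeta_i^l+\zeta_j^l).$$
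At leaves, $\zeta_i^l\le2$. Put $F_l=\max_i2^{D-\mathrm{depth}(i)}\zeta_i^l$. Then $F_0\le2$ and
$$F_{l+1}\le\max\Big\{2,\ \Big(1+\frac{90R}{\omega d}\Big)F_l\Big\}.$$
It follows that $F_L\le2e^{18t/\omega}\le2e^{0.18D}$. At a root, $\zeta_i^L\le2^{1-D}e^{0.18D}\le1/4$. Hence $\|h_i^L\|\ge3/4$, while $\|\mu_C\|\le1/4$. ■

### D. The Critical Budget

**Theorem 2.** *There are absolute constants $c,c'>0$ such that*
$$\frac{c\,\varepsilon^2\Phi}{1+\sqrt{\log N\log k}}\le\Delta_{\max}\le\frac{c'\Phi}{1+\sqrt{\log N\log k}},\qquad\frac{c\,\varepsilon^2\Phi}{1+\log k}\le\Delta_{\rm avg}\le\frac{c'\Phi}{1+\log k}.$$
*At each upper bound, a single graph and input make the corresponding error at least $1/4$ for all $R$ and $L$.*

*Proof:* Section IV-C gives the lower bounds. For the upper bounds, we treat small and large values of $RL$ separately.

**Too little propagation.** We claim that there is an absolute $c_2>0$ with the following property. For each of the two errors and its $\Gamma$, some fixed test graph and input give error at least $1/4$ whenever $RL\le c_2\Gamma/\Phi$.

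Scalar features $\pm1$ on the two trees give both errors at least $1/4$ while $t\le3/4$. This settles $\mathrm{err}_{\max}$ for $k=1$ and $\mathrm{err}_{\rm avg}$ for bounded $k$. For $\mathrm{err}_{\max}$, Lemma 2 covers $2\le k<e^{40}$. Lemma 5 covers larger $k$, because $k\le N$ implies $m'=\Theta(\log k)$.

For $\mathrm{err}_{\rm avg}$ and large $k$, choose instead the largest $D$ with $|T_D|\le\min(k,\sqrt N)$. Then $D=\Theta(\log k)$. Give each node of $T_D$ its own one-hot feature. The quantity
$$\frac1{|T_D|}\sum_{i,j}\mathrm{dist}(i,j)\,(h_i^l)_j$$
starts at zero. Pairing opposite messages in (8) shows that it grows by at most $5R/(2d)$ per layer. If $t\le D/4$, then on average at least $3/4$ of the mass of $h_i^L$ lies within distance $D/2$ of $i$. The class mean is uniform on $T_D$ and gives such a ball mass at most $4^{-D/2}\le1/4$. Hence $\mathrm{err}_{\rm avg}\ge1/2$, which proves the claim.

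**Too much propagation.** Put $\Delta=\Phi/(c_2\Gamma)$, which is at most $1/2$ for small $c_0$, and let $q=\lceil1/\Delta\rceil$. Take two classes that are cliques on $q-1$ nodes, with scalar features $\pm1$. The attacker inserts a perfect matching between them. The result is a $(1/4,\Delta)$-graph with $d_i=q$. Its features at layer $l$ are $\pm x_l$, where
$$0\le x_{l+1}=x_l-\min(R,2x_l)/q\le(1-R/q)\,x_l.$$
If $RL\ge c_2\Gamma/\Phi=1/\Delta$, then $x_L\le e^{-1/2}$ and both errors exceed $1/4$.

The disjoint union of the two constructions is a $(\Phi,\Delta)$-graph with at most $N$ nodes. It has error at least $1/4$ for every $(R,L)$. ■

The failure extends from denoising to classification. Given $(R,L)$, take the failing component and a node $i$ in it with error at least $1/4$. Add an isolated node with input $h_i^L$ as a new class. The class means are pairwise at least $1/4$ apart, yet two nodes from different classes have identical outputs.

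**Corollary 1.** *If the Euclidean norm replaces $\ell_1$ in the weights, inputs and errors, then $\Delta_{\max}=\Theta_\varepsilon(\Phi/\sqrt{\log N})$ for every $k\ge2$.*

*Proof:* In Lemma 1, take $\Psi(x)=|x|^2/2$ and $\Lambda=1$. Then (4) holds with $\log2$ in place of $\log(k+1)$. Lemma 2 and the matching attack apply unchanged. ■

### E. Comparison with Linear Propagation

Let $\hat A$ be the usual GCN aggregation matrix and $X$ the input. We consider any classifier that applies a common function to the sequence $(X_i,(\hat AX)_i,(\hat A^2X)_i,\dots)$ at each node. This includes any bank of spectral filters followed by a node-wise network.

**Theorem 3.** *For every large even $n$ and $\Phi=1/(9n)$, there is a two-class $(\Phi,21\Phi^2)$-graph with scalar features on which every such classifier mislabels at least a quarter of the nodes. For suitable $R$ and $L$, the sign of the low-pass output labels all nodes correctly.*

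*Proof:* Each class has sites $x=0,\dots,n$, with $M=4n^2$ nodes per site. Put $b_x=(x+1)(n-x)$, so that $b_{-1}=b_n=0$ and $b_{x-1}+b_x\le n^2$. Join sites $x$ and $x+1$ by a $b_x$-regular bipartite graph. Inside site $x$, place a regular graph of degree $M-1-b_{x-1}-b_x$. The attacker matches each node to its copy in the other class. Every node then has $d_i=M+1$, and $\Delta=1/(M+1)\le21\Phi^2$.

To check the conductance, let $S\subset C$ have density $f_x$ in site $x$. Then
$$\min(|S|,|C\setminus S|)\le\sum_{i\in C}|\mathbf 1_S(i)-f_{n/2}|\le2M\sum_x\min(f_x,1-f_x)+\frac{2M}n\sum_{x<n}b_x|f_{x+1}-f_x|.$$
The last step telescopes toward the middle site and uses $\min(x+1,n-x)\le2b_x/n$. There are at least $n^2M\min(f_x,1-f_x)$ cut edges inside site $x$, and at least $Mb_x|f_{x+1}-f_x|$ between sites $x$ and $x+1$. The conductance is thus at least $n/(2(M+1))\ge\Phi$.

Give site $x$ the feature $(x-n/2)/n\pm1/4$, with the sign determined by the class. Since $b_x-b_{x-1}=-2(x-n/2)$, we have
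$$\hat AX=\Big(1-\frac2{M+1}\Big)X.$$
The classifier therefore sees only a function of $X_i$. For $0\le x\le n/2$, site $x$ of the positive class has the same feature as site $x+n/2$ of the negative class. These sites contain more than half of all nodes, and at least half of their nodes are mislabeled.

The class means are $\pm1/4$. With $RL=8/\Phi$ and $R$ small enough, (6) gives $\mathrm{err}_{\max}\le169\Phi<1/4$. ■

## VI. CONCLUSION

We determined the attack budget under which low-pass propagation can denoise every node. It is $\Theta(\Phi/(1+\sqrt{\log N\log k}))$, whereas linear propagation can fail at $O(\Phi^2)$. The factor $\sqrt{\log N}$ appears as soon as two features share an edge weight. The factor $\sqrt{\log k}$ comes from the $\ell_1$ geometry and is absent in the Euclidean setting.

Our results concern rule (1) with a fixed threshold, at depths well beyond the two or three layers discussed in [1]. Whether layer-dependent thresholds or trainable matrices between the layers raise the critical budget remains open.

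## REFERENCES

[1] Y. Wang, S. Liu, M. Yoon, H. Lamba, W. Wang, C. Faloutsos, and B. Hooi, "Provably robust node classification via low-pass message passing," *ICDM*, 2020.

[2] A. Baranwal, K. Fountoulakis, and A. Jagannath, "Graph convolution for semi-supervised classification: Improved linear separability and out-of-distribution generalization," *ICML*, 2021.

[3] N. Keriven, "Not too little, not too much: a theoretical analysis of graph (over)smoothing," arXiv:2205.12156.

[4] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545.

[5] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," *ICML*, 2025, arXiv:2410.10418.

[6] D. Wang, K. Fountoulakis, M. Henzinger, M. W. Mahoney, and S. Rao, "Capacity releasing diffusion for speed and locality," arXiv:1706.05826.

[7] K. Fountoulakis, D. Wang, and S. Yang, "$p$-Norm flow diffusion for local graph clustering," arXiv:2005.09810.

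[8] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust distributed consensus using total variation," *IEEE Transactions on Automatic Control*, 2016.

[9] J. M. Mazón, M. Solera, and J. Toledo, "The total variation flow in metric random walk spaces," arXiv:1905.01130.

[10] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel Journal of Mathematics*, 1975.

[11] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Annals of Probability*, 2015.

[12] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Communications in Mathematical Physics*, 1972.

[13] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *Journal of the ACM*, 1999.

[14] S. Guattery and G. L. Miller, "On the quality of spectral separators," *SIAM Journal on Matrix Analysis and Applications*, 1998.

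[15] B. Bollobás, "The isoperimetric number of random regular graphs," *European Journal of Combinatorics*, 1988.
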